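\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\mR}{\mathbb R}
\newcommand{\mZ}{\mathbb Z}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\sT}{\mathsf T}
\newcommand{\hW}{\widehat W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cont}{\mathbf{cont}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The SK and CLuP-SK landscapes have no extensive traps\\ within reach of $o(n)$ matrix--vector products}
\author{Claude}
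\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

We study the loss landscape of CLuP-SK, a log-barrier descent proposed by Stojnic for the $n$-dimensional Gaussian Sherrington--Kirkpatrick (SK) model. Its practical success was attributed to a numerical observation: the best loss at a given norm has no spurious local minima as a function of the norm. A one-dimensional picture of this kind cannot exclude traps in $n$ dimensions, and the SK model is known to have them. The question is whether an algorithm can fall into one.

We prove that it cannot, provided that it accesses the couplings through at most $\delta n$ matrix--vector products. No stability or running time assumption is made. For every $\eps>0$ there is $\delta>0$ such that, with high probability, any two points computed in this way are joined by a path on which the normalized energy and barrier are, up to $\eps$, at least as good as the linear interpolation of their end values, while the squared norm is interpolated linearly up to $\eps$. The path is built in polynomial time from the list of products. Consequently, every such spin configuration is joined to a near ground state by single spin flips along which the energy is monotone up to $\eps$. Likewise, every such point of bounded CLuP-SK loss descends, up to $\eps$, to the best loss that these algorithms can attain. We identify that loss through a fully lifted dual with unordered exponents. We do not prove that plain gradient descent follows these paths.

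\vspace*{0.2in}\noindent{\bf Index Terms: SK model; CLuP algorithm; Loss landscape; Matrix--vector queries; Fully lifted duals}.

\section{Introduction}
\label{sec:intro}

Let $G\in\mR^{n\times n}$ have independent standard normal entries. The problem
\begin{equation}\label{eq:sk}
\max_{x\in\{-1,1\}^n}x^TGx
\end{equation}
asks for the ground state of the Sherrington--Kirkpatrick (SK) model \cite{SK75}, the standard example of a rugged landscape. Nevertheless, simple descent methods do very well on it. The \emph{controlled loosening-up} algorithm CLuP-SK of Stojnic \cite{Sto25} relaxes the cube to a box, adds logarithmic barriers, and runs gradient descent while slowly rewarding a larger norm. In simulations it comes within one percent of the limiting optimum.

The explanation offered in \cite{Sto25} concerns the loss landscape. The loss is minimized over each sphere centered at the origin, and the resulting function of the radius is found numerically to have no spurious local minima. This is presented there as a necessary condition for descent to succeed, and it is left open whether further features of the landscape matter. There is reason to think that they might. The SK model has local optima surrounded by barriers of extensive height \cite{DGZ23}, and an optimum taken over a whole sphere does not see them.

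We show that no such feature produces an extensive barrier at a point that a first-order method reaches in $o(n)$ iterations. Between any two such points, the loss behaves along a suitable path as a convex function does along a segment. We call this the \emph{chord property}. It holds for the unmodified CLuP-SK loss and for the SK energy on the cube.

\section{SK model and CLuP-SK loss --- mathematical preliminaries and prior work}
\label{sec:prelim}

Set $W=(G+G^T)/\sqrt{2n}$. We use the normalized inner product $\ip{x}{x'}=\frac1n\sum_jx_jx'_j$ and its norm $\|\cdot\|$. The ordinary Euclidean norm is written $|\cdot|$. With $V(u)=-\log(1-u^2)$, define
\begin{equation}\label{eq:profile}
q(x)=\|x\|^2,\qquad H(x)=\frac12\ip{x}{Wx},\qquad \nu(x)=\frac1n\sum_{j=1}^nV(x_j).
\end{equation}
We call $(q(x),H(x),\nu(x))$ the \emph{profile} of $x\in(-1,1)^n$. The maximum of $H$ over $\{-1,1\}^n$ converges in probability to the ground state energy $\xi_*\approx0.7632$. After rescaling $x$ by $\sqrt n$, the loss minimized in \cite{Sto25} is
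\begin{equation}\label{eq:loss}
\mbox{\textbf{\emph{CLuP-SK loss:}}}\quad L_t(x)=\ell_t\big(q(x),H(x),\nu(x)\big),\quad
\ell_t(q,h,\nu)=-t\sqrt q-\log(\kappa-0.9q+h)+\nu .
\end{equation}
Here $t\ge0$ and $\kappa>0$, and $\ell_t=+\infty$ if the argument of the logarithm is not positive. CLuP-SK takes $\kappa=0.155$ and increases $t$ geometrically. Although $L_t$ is not convex, $\ell_t$ is a convex function of the profile.

A \emph{$T$-query algorithm} submits $T$ vectors $v\in\mR^n$, one after another, and receives the products $Wv$. It has no other access to $W$. Each query and each output is an arbitrary measurable function of the earlier answers and of independent randomness. One evaluation of $L_t$ or $\nabla L_t$ costs one query. The class therefore contains CLuP-SK with any schedule, line search or restarts, up to a total of $T$ evaluations. It also contains $T$ steps of message passing, of Krylov methods, and of discretized Langevin dynamics.

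\subsection{Prior work}

\noindent\underline{\emph{\textbf{Limiting energy:}}} The value $\xi_*$ was predicted by Parisi \cite{Par79} and established by Guerra \cite{Gue03} and Talagrand \cite{Tal06}. Auffinger and Chen \cite{AC15} wrote the Parisi functional as a stochastic control problem, and Mourrat \cite{Mou23} turned the formula into a supremum over martingales. The computations in \cite{Sto25} use the related nested functionals of fully lifted random duality theory \cite{Sto23}. Lopatto \cite{Lop26} recently proved that the Parisi measure is supported on an interval $[0,q_\beta]$ at every inverse temperature $\beta>1$. The zero temperature case is in \cite{Che26}.

\medskip\noindent\underline{\emph{\textbf{Algorithms:}}} Following Subag \cite{Sub21}, Montanari \cite{Mon19} gave a message passing algorithm that approaches $\xi_*$ under the support assumption now proved in \cite{Lop26}. See \cite{JSS24,HCKO26} for later algorithms. We use the following consequence, and only in two corollaries.
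\begin{quote}
(MP) For every $\eps>0$ there is a polynomial time algorithm, with a number of queries independent of $n$, whose output $x\in\{-1,1\}^n$ has $H(x)\ge\xi_*-\eps$ with probability tending to one.
\end{quote}
To obtain it, clip the last iterate of \cite{Mon19} to $[-1,1]^n$ and round the coordinates independently without bias. El Alaoui, Montanari and Sellke \cite{EMS21} showed that incremental message passing is governed by the Parisi functional without its monotonicity constraint. Huang and Sellke \cite{HS21} proved a matching bound for Lipschitz algorithms in even models. These works determine how high a well designed algorithm can climb. They do not describe the landscape around the output of an arbitrary one.

\medskip\noindent\underline{\emph{\textbf{Traps and barriers:}}} Call $x\in\{-1,1\}^n$ \emph{gapped} if $x_j(Wx)_j$ exceeds a positive constant at almost all sites. Gapped states exist \cite{DGZ23} (see also \cite{MSS23}). The closest predecessor of our result is the theorem of Huang and Sellke \cite{HS25} that low degree algorithms do not find them. That theorem concerns strict local stability. It leaves open whether an algorithm can stop at a marginally stable point enclosed by a barrier further away. Physics arguments suggest that the barriers around typical metastable states are subextensive \cite{AM22}. Soft spin annealing has been studied by replica and dynamical mean-field methods in \cite{YMG23,ZWW26}.

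Two runs of one Lipschitz algorithm can be joined at constant energy by deforming its random seed, as in overlap gap arguments \cite{Gam21}. This does not lead to a better energy, and it does not apply to an unstable algorithm.

\subsection{Our contributions}

The following statements hold with high probability, up to an error $\eps$, for outputs of algorithms that make at most $\delta n$ queries, where $\delta>0$ does not depend on $n$.
\begin{itemize}
\item Any two outputs satisfy the chord property, on the cube and in the open box. The path is computable in polynomial time from $W$, the queries and the outputs (Theorem \ref{thm:chord}). This is the main result.
\item The attainable profiles are described by an explicit convex set $\cK$ (Theorems \ref{thm:K} and \ref{thm:region}).
\item On the cube, every output has a monotone single flip path to energy $\xi_*$ (Corollary \ref{cor:sk}).
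\item Every output of bounded CLuP-SK loss descends to $\inf_\cK\ell_t$, and no output does better. If $\kappa>0.9-\xi_*$ and $t$ is large, the endpoint rounds to a near ground state (Corollary \ref{cor:clup}).
\item No output is gapped (Corollary \ref{cor:gap}).
\end{itemize}

The proof \emph{rewinds} the given algorithm. For each $i$ we keep its first $i$ queries and replace the rest by a short, continuous procedure that reproduces the profile of its output. The parameters of this procedure solve a convex program, and a transport inequality shows that the program is feasible. Lowering $i$ to zero moves the output continuously at constant profile. At $i=0$ nothing of the original algorithm remains, and two procedures can be interpolated by letting a growing fraction of the sites use the second one.

Several ingredients come from elsewhere. The conditioning in Section \ref{sec:expl} is standard in message passing and query complexity \cite{Bol14,SER18}. The procedure of Section \ref{sec:cont} is a variant of incremental message passing \cite{Mon19,EMS21}. The duality in Section \ref{sec:dual} follows \cite{AC15,EMS21,Mou23}. Mixing sites is similar in spirit to mixing neurons in proofs of mode connectivity \cite{KWL19}.

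\section{Connecting profiles and a fully lifted dual}
\label{sec:dual}

Let $Z$ be a standard normal. For $c,\tau\ge0$ and a Lipschitz function $D$, put
\[
\sT_{c,\tau}D(z)=\frac1c\log\mE e^{cD(z+\sqrt\tau Z)},
\]
read as $\mE D(z+\sqrt\tau Z)$ when $c=0$. For $b>0$ and $\mu\in\mR$, let
\[
D_{b,\mu}(z)=\max_{|u|<1}\Big(zu-bV(u)-\frac\mu2u^2\Big).
\]
Let $\gamma$ be a step function on $[0,q]$ with values $c_0,\dots,c_r\ge0$ on consecutive intervals of lengths $\tau_0,\dots,\tau_r$. Define
\begin{equation}\label{eq:psi}
\psi_b(q;\gamma,\mu)=\big(\sT_{c_0,\tau_0}\cdots\sT_{c_r,\tau_r}D_{b,\mu}\big)(0)+\frac{\mu q}2-\frac12\int_0^qs\gamma(s)\,ds,
\qquad \psi_b(q)=\inf_{\gamma,\mu}\psi_b(q;\gamma,\mu).
\end{equation}
This has the nested form of the duals in \cite{Sto25}. As in \cite{EMS21}, the exponents $c_l$ need not be ordered. Set
\begin{equation}\label{eq:K}
\cK=\big\{(q,h,\nu):\ 0\le q<1,\ \ h-b\nu\le\psi_b(q)\ \mbox{ for all }b>0\big\}.
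\end{equation}

\subsection{One-site policies}

A \emph{policy} consists of a filtration $(\mathcal G_s)_{s\ge0}$, a standard Brownian motion $B$ in that filtration, and a random variable $X\in[-1,1]$. The filtration may be larger than that of $B$, and we always pass to its usual augmentation. Write
\[
M_s=\mE[X|\mathcal G_s],\qquad\Gamma(s)=\mE M_s^2,\qquad w(s)=\mE[XB_s].
\]
The function $\Gamma$ is nondecreasing, and $|w(s)-w(s')|\le\sqrt{|s-s'|}$. With $q=\mE X^2$, the \emph{profile} of the policy is $(q,w(q),\mE V(X))$. The policy is \emph{feasible} if
\[
\Gamma(s)\ge s\qquad\mbox{for }0\le s\le q.
\]
Finitely many policies can be mixed by choosing one of them at random at time zero. This averages $\Gamma$, $w$ and the law of $X$.

\begin{lemma}\label{lem:repair}
Suppose $\mE X^2=q$ and $\Gamma(s)\ge s-\sigma$ on $[0,q]$. Then there is a feasible policy with the same law of $X$ whose value $w(q)$ differs by at most $\sqrt\sigma$.
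\end{lemma}
\begin{proof}
Keep the policy up to time $q$. At time $q$ reveal $X$, and continue $B$ by an independent Brownian motion. Now use the filtration $\mathcal G_{s+\sigma}$ and the Brownian motion $B_{s+\sigma}-B_\sigma$. The result is feasible, and $w(q)$ becomes $w(q)-w(\min(\sigma,q))$.
\end{proof}

\subsection{Duality and convexity}

Mixing gives convexity at fixed $q$. To compare different norms we use the one-site GHS inequality of Ellis, Monroe and Newman \cite{EMN76}. It states that if $J$ is even and $C^1$, grows superlinearly, and has $J'$ convex on $[0,\infty)$, then $z\mapsto\log\int e^{zu-J(u)}du$ has a nonpositive third derivative on $[0,\infty)$. Shape properties of this type are also used in \cite{Lop26}.

\begin{theorem}\label{thm:K}
\begin{enumerate}
\item[(i)] The profile of every feasible policy with $\mE V(X)<\infty$ lies in $\cK$.
\item[(ii)] For $(q,h,\nu)\in\cK$ and $\sigma>0$ there is a feasible policy with $\mE X^2=q$, $w(q)\ge h-\sigma$ and $\mE V(X)\le\nu+\sigma$.
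\item[(iii)] The set $\cK$ is convex.
\end{enumerate}
\end{theorem}

\begin{proof}
All policies in this proof have $\mE V(X)<\infty$.

\smallskip\noindent\underline{1) \emph{The Lagrangian.}} Fix $q\in(0,1)$, $b$, $\mu$ and $\gamma$. Let $\Phi$ be the Cole--Hopf solution of $\Phi_s+\frac12(\Phi_{zz}+\gamma\Phi_z^2)=0$ with $\Phi(q,\cdot)=D_{b,\mu}$. Then $|\Phi_z|\le1$, and $\Phi(0,0)$ is the first term in (\ref{eq:psi}). We claim that
\begin{equation}\label{eq:lagr}
\sup_{\rm policies}\Big\{\mE\Big[XB_q-bV(X)-\frac\mu2X^2\Big]+\frac12\int_0^q\gamma\,\Gamma\,ds\Big\}=\Phi(0,0).
\end{equation}
For a bounded progressive process $u$ and $Y_s=B_s+\int_0^s\gamma u$, It\^o's formula gives
\[
\mE D_{b,\mu}(Y_q)-\frac12\mE\int_0^q\gamma u_s^2\,ds=\Phi(0,0)-\frac12\mE\int_0^q\gamma\big(u_s-\Phi_z(s,Y_s)\big)^2ds.
\]
Also $\Gamma(s)\ge\mE[2u_sX-u_s^2]$, with equality for $u=M$. Taking $u=M$ proves ``$\le$'' in (\ref{eq:lagr}). For ``$\ge$'', take a weak solution with $u_s=\Phi_z(s,Y_s)$, and let $X$ be a maximizer in the definition of $D_{b,\mu}(Y_q)$.

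\smallskip\noindent\underline{2) \emph{Duality.}} Let $A_b(q)$ be the supremum of $w(q)-b\mE V(X)$ over feasible policies with $\mE X^2=q$. Clearly $A_b(0)=\psi_b(0)=0$. For $q\in(0,1)$, (\ref{eq:lagr}) gives $A_b(q)\le\psi_b(q)$, which is (i).

For the reverse inequality, divide $[0,q]$ into $r$ equal intervals $I$, and relax feasibility to the $r$ constraints $\int_I(\Gamma(s)-s)ds\ge0$. The objective and all constraints are affine under mixing. The constant policies $X=\sqrt{q'}$ with $q'$ near $q$ satisfy the inequalities strictly and give both signs of $\mE X^2-q$. Finite-dimensional Lagrange duality therefore applies, and by (\ref{eq:lagr}) the relaxed value is at least $\psi_b(q)$. Since $\Gamma$ is nondecreasing, the relaxed constraints imply $\Gamma(s)\ge s-2/r$. Lemma \ref{lem:repair} gives $\psi_b(q)\le A_b(q)+\sqrt{2/r}$. Hence $A_b=\psi_b$.

Let $C_q$ be the closure of the set of pairs $(h,\nu)$ such that $h\le w(q)$ and $\nu\ge\mE V(X)$ for some feasible policy with $\mE X^2=q$. It is convex and nonempty. A point outside $C_q$ is strictly separated from it by a functional $b_1h-b_2\nu$ with $b_1,b_2\ge0$. As $h-\nu\le1$ on $C_q$, we can add a small multiple of $h-\nu$ and assume $b_1,b_2>0$. Such a point violates (\ref{eq:K}) with $b=b_2/b_1$. This proves (ii).

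\smallskip\noindent\underline{3) \emph{A preserved shape.}} Let $\mathcal S$ be the class of even, convex, $1$-Lipschitz functions whose derivative is concave on $(0,\infty)$. It is closed under pointwise limits. For $z>0$, $D_{b,\mu}'(z)$ is the positive root of $bV'(u)+\mu u=z$. The left side is convex on $[0,1)$ and vanishes at $0$, so it is increasing wherever it is positive, and its inverse there is concave. Thus $D_{b,\mu}\in\mathcal S$.

Each $\sT_{c,\tau}$ preserves $\mathcal S$. Evenness and the Lipschitz bound are clear, and convexity follows from H\"older's inequality. For $c,\tau>0$ and $D\in\mathcal S\cap C^1$,
\[
c\,\sT_{c,\tau}D(z)=\mbox{const}-\frac{z^2}{2\tau}+\log\int e^{zu/\tau-J(u)}du,\qquad J(u)=\frac{u^2}{2\tau}-cD(u),
\]
and the GHS inequality applies. A general $D\in\mathcal S$ is a uniform limit of $C^1$ members, obtained by replacing $D'(z)$ with $\min(D'(z),Nz)$ for $z>0$. The case $c=0$ is also a limit.

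\smallskip\noindent\underline{4) \emph{Concavity in $q$.}} For (iii) it suffices to show that $\psi_b$ is concave. Let $\psi^{(r)}(q)$ be the minimum of $\psi_b(q;\gamma,\mu)$ over
\[
c_0=0,\qquad c_1,\dots,c_r\in[0,r],\qquad|\mu|\le r,\qquad\tau_l\ge0,\qquad\textstyle\sum_l\tau_l=q.
\]
By compactness the minimum is attained and is continuous in $q$. Since $\psi^{(r)}\downarrow\psi_b$, it is enough to treat $\psi^{(r)}$.

Take a minimizer at $q_1\in(0,1)$. Let $l$ be the first index with $\tau_l>0$, and put $c=c_l$ and
\[
\Psi(\tau,\cdot)=\sT_{c,\tau}\sT_{c_{l+1},\tau_{l+1}}\cdots\sT_{c_r,\tau_r}D_{b,\mu}.
\]
Replacing $\tau_l$ by $\tau_l+q-q_1$ gives a smooth function $F(q)\ge\psi^{(r)}(q)$ near $q_1$, with equality at $q_1$. From $\Psi_\tau=\frac12(\Psi_{zz}+c\Psi_z^2)$ and evenness,
\begin{equation}\label{eq:second}
F''(q_1)=\frac14\Psi_{zzzz}(\tau_l,0)+\frac c2\big(\Psi_{zz}(\tau_l,0)^2-1\big).
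\end{equation}
The first term is nonpositive by step 3. If $c>0$, then $l\ge1$, and we may move a small length $\sigma$ from $\tau_l$ to $\tau_0$. This replaces $\sT_{c,\sigma}$ by $\sT_{0,\sigma}$ in front of $\Psi(\tau_l-\sigma,\cdot)$. The value changes by
\[
-\frac c2\mathrm{Var}\,\Psi(\tau_l-\sigma,\sqrt\sigma Z)+\frac{c\sigma^2}4+O(\sigma^3)
=\frac{c\sigma^2}4\big(1-\Psi_{zz}(\tau_l,0)^2\big)+O(\sigma^3).
\]
By minimality, the second term of (\ref{eq:second}) is nonpositive too. So $F''(q_1)\le0$.

Suppose $\psi^{(r)}$ lay below one of its chords somewhere in an interval $[q_-,q_+]$. For small $\sigma>0$, the function $\psi^{(r)}-\mbox{chord}+\sigma(q-q_-)(q_+-q)$ would have an interior minimum $q_1$. The majorant at $q_1$ would then satisfy $F''(q_1)\ge2\sigma$, a contradiction.
\end{proof}

\section{Algorithmic implications}
\label{sec:alg}

Fix a small $\eta>0$ with $1/\eta$ an integer, and put $k=\eta^{-2}$. Constants in $O(\cdot)$ are absolute, while $c_\eta,C_\eta>0$ depend only on $\eta$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-c_\eta n}$ whenever $n\ge C_\eta$ and the number of queries is at most $n/C_\eta$. All these constants are uniform over algorithms.

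\subsection{Explorations}
\label{sec:expl}

Embed $\mR^n$ in $\mR^{2n}$, keeping the factor $1/n$ in the inner product. Extend $W$ by independent Gaussian entries to a symmetric $2n\times2n$ matrix $\hW$, with variances $1/n$ off the diagonal and $2/n$ on it. Then $\|\hW\|_\op\le3$ w.o.p. An algorithm can generate the new entries itself, so a product with $\hW$ costs one query. The $n$ new coordinate vectors, scaled to unit norm, are called \emph{spare directions}.

An \emph{exploration} is an orthonormal sequence $v_1,v_2,\ldots\in\mR^{2n}$ in which $v_i$ is $\cF_{i-1}$-measurable. Here $\cF_0$ is independent of $\hW$, and $\cF_i$ is generated by $\cF_{i-1}$, the answer $\hW v_i$, and a fresh standard Gaussian vector $z_i\in\mR^{2n}$. Let $P_i$ project onto the span of $v_1,\dots,v_i$, and put
\[
\zeta_i=\ip{v_i}{\hW v_i},\qquad y_i=P_i^\perp\hW v_i+\tfrac12\zeta_iv_i,\qquad g_i=P_i^\perp\hW v_i+P_iz_i.
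\]
By orthogonal invariance and induction, the conditional law of $P_i^\perp\hW P_i^\perp$ given $\cF_i$ is that of $P_i^\perp\hW'P_i^\perp$, with $\hW'$ an independent copy of $\hW$. Hence, given $\cF_{i-1}$,
\begin{equation}\label{eq:fresh}
g_i\sim N(0,I_{2n}),\qquad\zeta_i\sim N(0,2/n).
\end{equation}
Telescoping gives, for every $m$,
\begin{equation}\label{eq:Hi}
H_i(m):=\sum_{i'\le i}\ip{v_{i'}}{m}\ip{y_{i'}}{m}=\frac12\ip{m}{\hW m}-\frac12\ip{P_i^\perp m}{\hW P_i^\perp m}.
\end{equation}
Thus $H_i$ depends only on the projection of $m$ onto an $\cF_i$-measurable subspace of dimension at most $2i$. When $\|\hW\|_\op\le3$, it is $6$-Lipschitz on the unit ball.

\subsection{A continuation procedure}
\label{sec:cont}

We treat two cases together. In the \emph{binary case} let $\Sigma=\{-1,1\}$, and omit all statements about $\nu$. In the \emph{box case} let $\Sigma=\eta\mZ\cap(-1,1)$. Rounding toward zero maps $(-1,1)$ into $\Sigma$, moves a point by at most $\eta$, and does not increase $V$.

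Divide $\mR$ into finitely many intervals, called \emph{bins}, so that $\mE(Z-\bar Z)^2\le\eta^2$, where $\bar Z$ is the conditional mean of $Z$ given its bin. A \emph{rule} is a function $\rho:\mR^k\to\Sigma$ that depends only on the bins of its arguments. The set $\cR$ of rules is finite. For independent standard normals $Z_1,\dots,Z_k$, write $\rho_l(Z_1,\dots,Z_l)=\mE[\rho|Z_1,\dots,Z_l]$.

A \emph{plan} $\pi=(\pi_1,\dots,\pi_n)$ assigns to each site a probability distribution on $\cR$. Let $\mE_\pi$ average over a uniform site $j$, a rule $\rho\sim\pi_j$, and the $Z_l$. For $0\le l\le k$ and $s\in[0,1]$, define
\[
m(\pi)_j=\mE_{\rho\sim\pi_j}\rho_0,\quad\Gamma_l(\pi)=\mE_\pi\rho_l^2,\quad q(\pi)=\Gamma_k(\pi),\quad\nu(\pi)=\mE_\pi V(\rho),\quad
w(\pi,s)=\eta\sum_{l\le ks}\mE_\pi[\rho Z_l].
\]
All of these are linear in $\pi$. By Cauchy--Schwarz,
\begin{equation}\label{eq:holder}
|w(\pi,s)-w(\pi,s')|\le\sqrt{|s-s'|+\eta^2}.
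\end{equation}

\begin{lemma}\label{lem:disc}
Let each site $j$ be given a policy with $X_j\in\Sigma$, and let $X,\Gamma,w$ refer to the uniform mixture of these policies. There is a plan with $m(\pi)_j=\mE X_j$, $q(\pi)=\mE X^2$, $\nu(\pi)=\mE V(X)$, and
\[
\Gamma_l(\pi)\ge\Gamma(l/k)-\eta^2,\qquad|w(\pi,s)-w(s)|\le2\eta.
\]
\end{lemma}
\begin{proof}
This is the usual passage from behavioral to mixed strategies \cite{Kuh53}. Consider one site. Put $Z_l=(B_{l/k}-B_{(l-1)/k})/\eta$, and let $Y_l$ be $M_{l/k}$ rounded to $\eta\mZ$. In the finite-valued sequence $Y_0,\bar Z_1,Y_1,\dots,\bar Z_k,Y_k,X$, each $\bar Z_l$ is independent of the earlier terms. So we can generate a copy of the sequence from independent normals, drawing each of the other terms from its conditional law by means of an independent seed.

Given all the seeds, $X$ is a rule $\rho$ and $Y_l$ is a function of the first $l$ normals. Let $\pi_j$ be the law of $\rho$. Then
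\[
\mE\rho_l^2\ge\mE[2Y_lX-Y_l^2]=\Gamma(l/k)-\mE(M_{l/k}-Y_l)^2.
\]
Finally, $\mE[\rho Z_l]=\mE[X\bar Z_l]$ and $\mE(B_s-\eta\sum_{l\le ks}\bar Z_l)^2\le2\eta^2$. Average over the sites.
\end{proof}

Reserve spare directions $d_1,\dots,d_k$. Suppose we are given an exploration $v_1,\dots,v_i$ orthogonal to them, and an $\cF_i$-measurable plan $\pi$. Fix an order on $\cR$. Draw a rule $\rho^j\sim\pi_j$ at each site by inverting the distribution function at a fresh uniform variable $U_j$. Start from $m^0=(\rho^j_0)_{j\le n}$, and for $l=1,\dots,k$ extend the exploration as follows:
\begin{equation}\label{eq:cont}
\mbox{\textbf{\emph{Continuation:}}}\qquad
\begin{aligned}
&r_l=P_{i+l-1}^\perp m^{l-1},\qquad u_l=\frac{\eta\,r_l}{\max(\|r_l\|,\eta)^2},\\
&v_{i+l}=u_l+\sqrt{1-\|u_l\|^2}\,d_l,\\
&m^l_j=\rho^j_l(g_{i+1,j},\dots,g_{i+l,j}),\qquad j\le n.
\end{aligned}
\end{equation}
Each $v_{i+l}$ is a unit vector orthogonal to its predecessors. The \emph{seeds} of the run are the $U_j$ and the $k$ new vectors $z$. The output $m^k\in\Sigma^n$ depends on the earlier exploration only through $P_i$ and $\pi$. We denote it by $\cont(P_i,\pi)$.

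\begin{lemma}\label{lem:value}
Let $S=\|P_im(\pi)\|^2$ and $\Delta=\max_{0\le l\le k}\big(\min(S+l/k,q(\pi))-\Gamma_l(\pi)\big)$. Then w.o.p. the output $X=\cont(P_i,\pi)$ satisfies $|q(X)-q(\pi)|\le\eta$, $|\nu(X)-\nu(\pi)|\le\eta$ and
\[
H(X)=H_i(m(\pi))+w(\pi,q(\pi)-S)+O(\sqrt\Delta+\eta).
\]
\end{lemma}
\begin{proof}
Note that $0\le S\le q(\pi)\le1$ and $\Delta\ge0$. Write $\approx$ for equality w.o.p. up to an error that we may prescribe as a function of $\eta$. By (\ref{eq:fresh}), given $\cF_i$ the variables $U_j$ and $g_{i+l,j}$ are all independent. Concentration of independent subgaussian sums gives
\[
\|m^l\|^2\approx\Gamma_l(\pi),\qquad\nu(X)\approx\nu(\pi),\qquad\ip{g_{i+l}}{X}\approx a_l:=\mE_\pi[\rho Z_l].
\]
Given its past, each of the increments $m^0-m(\pi)$ and $m^l-m^{l-1}$ has independent, centered, bounded coordinates. By Hoeffding's inequality and a net of size $5^{2i+k}$, its projection onto a previously determined subspace of dimension at most $2i+k$ has norm $\approx0$. Put $e_l=\ip{v_{i+l}}{m^{l-1}}$. It follows that
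\[
H_i(X)\approx H_i(m(\pi)),\qquad\|P_im^l\|^2\approx S,\qquad\ip{v_{i+l}}{m^{l'}}\approx e_l\quad(l'\ge l).
\]
Also $\|g_{i+l}-y_{i+l}\|\le\|P_{i+l}z_{i+l}\|+|\zeta_{i+l}|\approx0$. Given $\cF_{i+k}$ and the $U_j$, the difference $H(X)-H_{i+k}(X)$ is a centered normal of variance at most $1/(2n)$. Therefore
\begin{equation}\label{eq:val}
H(X)\approx H_i(m(\pi))+\sum_{l=1}^ke_la_l.
\end{equation}

By (\ref{eq:cont}), $0\le e_l\le\eta$, and $e_l=\eta$ unless $\|r_l\|<\eta$. Let $K=\lfloor k(q(\pi)-S)\rfloor$. If $l$ is the last index in $\{1,\dots,K\}$ with $e_l<\eta$, then
\[
\eta^2>\|r_l\|^2\approx\Gamma_{l-1}(\pi)-S-\sum_{l'<l}e_{l'}^2\ge\sum_{l'<l}(\eta^2-e_{l'}^2)-\Delta.
\]
So $\sum_{l\le K}(\eta^2-e_l^2)\le\Delta+3\eta^2$, and this also holds if there is no such index. Bessel's inequality for $X$ gives $S+\sum_{l\le k}e_l^2\le q(\pi)+\eta^2$, whence $\sum_{l>K}e_l^2\le\Delta+5\eta^2$. Since $(\eta-e_l)^2\le\eta^2-e_l^2$,
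\[
\sum_{l=1}^k(e_l-\eta\mathbf 1_{l\le K})^2\le2\Delta+8\eta^2.
\]
Insert this in (\ref{eq:val}) and use $\sum_la_l^2\le1$.
\end{proof}

\begin{lemma}\label{lem:cts}
There is $\theta=\theta(\eta)>0$ with the following property. Take two runs of (\ref{eq:cont}) on the same $\hW$, possibly after different explorations, with common seeds that are independent of $\hW$ and of both inputs. If $\|P-P'\|_\op\le\theta$ and $\max_j\sum_\rho|\pi_j(\rho)-\pi'_j(\rho)|\le\theta$, then w.o.p. $\|\cont(P,\pi)-\cont(P',\pi')\|\le\eta$.
\end{lemma}
\begin{proof}
For fixed $\theta$, the following hold outside an event of exponentially small probability. We have $\|\hW\|_\op\le3$, and the Gaussian seeds have norm at most $2$. The drawn rules differ at no more than $(|\cR|+1)\theta n$ sites. In the first run, the empirical distribution function of $(g_{i+l,j})_{j\le n}$ is uniformly within $\theta$ of the normal one, for each $l$.

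Work on this event, and let $o(1)$ denote bounds that tend to zero with $\theta$, uniformly in $n$. Suppose that after $l-1$ steps the projections differ by $o(1)$ in operator norm, and the rules and bins agree outside $o(1)n$ sites. Then the vectors $m^{l-1}$ differ by $o(1)$, and so do the $r_l$. The map from $r_l$ to the next query is uniformly continuous, with a modulus depending only on $\eta$. So the new queries, the new projections and the new Gaussian vectors $g,g'$ differ by $o(1)$.

For any $\sigma>0$, the bins of $g_j$ and $g'_j$ can differ only if $|g_j-g_j'|>\sigma$ or $g_j$ is within $\sigma$ of an endpoint of a bin. The fraction of such sites is at most $\|g-g'\|^2/\sigma^2+C_\eta(\sigma+\theta)$, which is $o(1)$ for a suitable $\sigma$. This completes the induction. After $k$ steps, choose $\theta$ small enough.
\end{proof}

\subsection{Rewinding an arbitrary algorithm}
\label{sec:rewind}

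\noindent\underline{1) \emph{Normal form.}} Consider a $T$-query algorithm with outputs $x,x'$. Round them to $\hat x,\hat x'\in\Sigma^n$, and append these as two more queries. Orthonormalize the queries in order, replacing a linearly dependent one by a new direction in $\mR^n$ chosen by a fixed rule. Then replace each resulting vector $v$ by $k$ queries. These form an orthonormal basis of the span of $v$ and $k-1$ unused spare directions, and each has inner product $\eta$ with $v$. Leave the spare directions $d_0,d_1,\dots,d_k$ unused.

This gives an exploration of length $p=k(T+2)$, whose answers determine those of the original algorithm. It satisfies
\begin{equation}\label{eq:small}
P_p\hat x=\hat x,\qquad H(\hat x)=H_p(\hat x),\qquad|\ip{v_i}{m}|\le\eta\quad\mbox{for all }m\in[-1,1]^n.
\end{equation}
Let $\cO\in\cF_p$ be the event that, for all $\|m\|\le1$,
\[
\sum_{i\le p}\ip{g_i}{m}^2\le9,\qquad\sum_{i\le p}\ip{g_i-y_i}{m}^2\le\eta^2.
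\]
It holds w.o.p. The first bound is the usual norm bound for a $2n\times p$ Gaussian matrix. For the second, $g_i-y_i=P_iz_i-\frac12\zeta_iv_i$, and this exploration does not use the $z_i$. So $(\ip{z_i}{v_{i'}})_{i'\le i}$ is a triangular matrix with independent $N(0,1/n)$ entries. Its norm has mean at most $2\sqrt{p/n}$ and Gaussian tails, and $\max_i|\zeta_i|\le\eta$ w.o.p.

\medskip\noindent\underline{2) \emph{Labels.}} Let $\alpha_i$ and $\beta_i$ be $\ip{v_i}{\hat x}$ and $\ip{y_i}{\hat x}$, rounded toward zero to multiples of $\eta/\sqrt p$. Let $\nu_0$ be $\nu(\hat x)$ rounded to a multiple of $\eta$. We call $(\alpha,\beta,\nu_0)$ the \emph{label} of $\hat x$. On $\cO$ we have $|\alpha|\le1$, $|\alpha_i|\le\eta$, $|\beta|\le4$ and $0\le\nu_0\le C_\eta$. We only consider labels with these properties. By a volume bound there are at most $e^{C_\eta p}$ of them. Put
\[
s_i=\sum_{i'\le i}\alpha_{i'}^2,\qquad q_0=s_p,\qquad h_0=\sum_{i\le p}\alpha_i\beta_i.
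\]
By (\ref{eq:small}), on $\cO$ the profile of $\hat x$ is $(q_0,h_0,\nu_0)+O(\eta)$.

\medskip\noindent\underline{3) \emph{Convex programs.}} For a label and $0\le i\le p$, consider the following constraints on a plan $\pi$:
\begin{equation}\label{eq:prog}
\begin{gathered}
\big|(\ip{v_{i'}}{m(\pi)}-\alpha_{i'})_{i'\le i}\big|\le5\eta,\qquad
\big|(\ip{y_{i'}}{m(\pi)}-\beta_{i'})_{i'\le i}\big|\le5\eta,\\
|q(\pi)-q_0|\le5\eta,\qquad|\nu(\pi)-\nu_0|\le5\eta,\qquad
\Big|w(\pi,q_0-s_i)-\sum_{i'>i}\alpha_{i'}\beta_{i'}\Big|\le5\eta,\\
\Gamma_l(\pi)\ge\min(s_i+l/k,q_0)-5\eta\qquad(0\le l\le k).
\end{gathered}
\end{equation}
They are convex in $\pi$. For a fixed label, their coefficients are $\cF_i$-measurable.

\begin{lemma}\label{lem:feas}
W.o.p., for the label of $\hat x$, the constraints (\ref{eq:prog}) are feasible for every $0\le i\le p$. In the box case, $\cK$ also contains a point $(q_0+O(\eta),\,h_0+O(\sqrt\eta),\,\nu_0+O(\eta))$.
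\end{lemma}
\begin{proof}
Fix a label, and let $\cE\in\cF_p$ be the event that $\cO$ holds and $\hat x$ has this label. For every $i$,
\[
\mP\Big(\cE\cap\big\{\mP(\cE|\cF_i)<e^{-\eta^2n/2}\big\}\Big)\le e^{-\eta^2n/2}.
\]
Sum over $i$ and over labels. W.o.p., the label that occurs has $\mP(\cE|\cF_i)\ge e^{-\eta^2n/2}$ for all $i$. Fix $i$ and a history up to time $i$ with this property. Let $Q$ be the law of the rest of the exploration, conditioned on this history and on $\cE$.

The relative entropy of $Q$ with respect to $\mP(\cdot|\cF_i)$ is at most $\eta^2n/2$. By the chain rule and (\ref{eq:fresh}),
\[
\sum_{i'>i}\mE_Q\,\mathrm{KL}\big(Q(g_{i'}\in\cdot\,|\cF_{i'-1})\,\big\|\,N(0,I_{2n})\big)\le\frac{\eta^2n}2.
\]
Talagrand's inequality \cite{Tal96} says that the triangular monotone transport between a law and the standard Gaussian has mean squared Euclidean cost at most twice their relative entropy. Apply it to each conditional law. We obtain $\cF_{i'}$-measurable vectors $\tilde g_{i'}$ such that, under $Q$, each $\tilde g_{i'}$ is standard Gaussian and independent of $\cF_{i'-1}$, and
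\begin{equation}\label{eq:transport}
\mE_Q\sum_{i'>i}\|g_{i'}-\tilde g_{i'}\|^2\le\eta^2.
\end{equation}

We now define a policy under $Q$ at each site $j$, with $X_j=\hat x_j$. For $i'>i$, its Brownian motion has increment $\alpha_{i'}\tilde g_{i',j}$ over $[s_{i'-1}-s_i,\,s_{i'}-s_i]$, an interval of length $\alpha_{i'}^2$. Fill in these intervals with independent Brownian bridges, and continue independently after time $q_0-s_i$. The filtration is generated by the past of this process together with $\cF_{i'}$, which is added at time $s_{i'}-s_i$. The independence of the $\tilde g_{i'}$ from their past makes the process a Brownian motion in this filtration.

Let $X,\Gamma,w$ refer to the uniform mixture over sites. On $\cE$, the vectors $(\ip{v_{i'}}{\hat x})_{i'}$ and $(\ip{y_{i'}}{\hat x})_{i'}$ are within $\eta$ of $\alpha$ and $\beta$. Taking conditional expectations has three consequences.

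First, the mean vector $\mE_Q\hat x$ satisfies the first line of (\ref{eq:prog}), because $v_{i'}$ and $y_{i'}$ are fixed for $i'\le i$. Moreover $|\mE X^2-q_0|\le2\eta$ and $|\mE V(X)-\nu_0|\le\eta$.

Second, for $i'\ge i$,
\[
\Gamma(s_{i'}-s_i)\ge\mE_Q\big\|P_{i'}\mE_Q[\hat x|\cF_{i'}]\big\|^2\ge s_{i'}-2\eta.
\]
The intervals have length at most $\eta^2$, so $\Gamma(s)\ge\min(s_i+s,q_0)-3\eta$ for all $s\ge0$.

Third,
\[
w(q_0-s_i)=\mE_Q\sum_{i'>i}\alpha_{i'}\ip{\tilde g_{i'}}{\hat x}.
\]
Replace $\tilde g_{i'}$ by $g_{i'}$, then $g_{i'}$ by $y_{i'}$, then $\ip{y_{i'}}{\hat x}$ by $\beta_{i'}$. By Cauchy--Schwarz and $|\alpha|\le1$, each step costs at most $\eta$. The three steps use (\ref{eq:transport}), the event $\cO$ and the label, respectively.

Lemma \ref{lem:disc} now gives a plan satisfying (\ref{eq:prog}). For $i=0$ the mixture has $\Gamma(s)\ge s-5\eta$ on $[0,\mE X^2]$ and $w(\mE X^2)=h_0+O(\sqrt\eta)$. The last assertion follows from Lemma \ref{lem:repair} and Theorem \ref{thm:K}(i).
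\end{proof}

The law $Q$ was needed only to prove feasibility. To find plans, fix a deterministic polynomial time method, such as projected subgradient descent on the largest violation. It always returns a plan. Whenever (\ref{eq:prog}) is feasible, this plan satisfies (\ref{eq:prog}) with $6\eta$ in place of $5\eta$. Call it $\pi^i$, for $i<p$. Let $\pi^p$ assign the constant rule $\hat x_j$ to site $j$. For the label of $\hat x$, this plan satisfies (\ref{eq:prog}) with $i=p$. For each fixed label, every $\pi^i$ is $\cF_i$-measurable and $\pi^0$ is deterministic.

\medskip\noindent\underline{4) \emph{Removing the queries.}} From now on, all runs of (\ref{eq:cont}) use one common set of fresh seeds.

\begin{lemma}\label{lem:rewind}
One can compute in polynomial time a sequence of at most $C_\eta p$ points of $\Sigma^n$ from $\hat x$ to $\cont(0,\pi^0)$. W.o.p., consecutive points are within distance $\eta$, and every point has profile $(q_0,h_0,\nu_0)+O(\sqrt\eta)$.
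\end{lemma}
\begin{proof}
We have $\hat x=\cont(P_p,\pi^p)$. For $i=p,\dots,1$, we pass from $\cont(P_i,\pi^i)$ to $\cont(P_{i-1},\pi^{i-1})$ in two stages.
\begin{enumerate}
\item[(A)] Keep the exploration $v_1,\dots,v_i$, and move the plan linearly from $\pi^i$ to $\pi^{i-1}$.
\item[(B)] Keep the plan $\pi^{i-1}$, and replace $v_i$ by $v_i\cos\phi+d_0\sin\phi$, with $\phi$ going from $0$ to $\pi/2$.
\end{enumerate}
At the end of (B) the last query is $d_0$. It is orthogonal to all the vectors $m^l$ and to all other queries. Deleting it changes only the $d_0$-coordinate of the Gaussian vectors in (\ref{eq:cont}). So the output is exactly $\cont(P_{i-1},\pi^{i-1})$.

Divide each stage into $C_\eta$ steps small enough for Lemma \ref{lem:cts}. For a \emph{fixed} label, each run follows an exploration and uses a plan measurable with respect to it. In (B) this holds because the rotated query and $\pi^{i-1}$ are both $\cF_{i-1}$-measurable. So Lemmas \ref{lem:value} and \ref{lem:cts} apply. There are at most $C_\eta p\,e^{C_\eta p}$ choices of a label and a step. Hence, for $p/n$ small, their conclusions hold w.o.p. for all choices at once, and in particular for the label of $\hat x$.

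Consider any run in stage (A) or (B) for that label, with plan $\pi$. By (\ref{eq:prog}) and convexity, the first $i-1$ inner products of $m(\pi)$ with the $v_{i'}$ and the $y_{i'}$ are within $6\eta$, in Euclidean norm, of the corresponding parts of $\alpha$ and $\beta$. By (\ref{eq:small}) and $\|\hW\|_\op\le3$, the last query contributes at most $\eta^2$ to $S$ and $O(\eta)$ to $H_i(m(\pi))$. Also $\alpha_i^2\le\eta^2$ and $|\alpha_i\beta_i|\le4\eta$. Thus
\[
S=s_i+O(\eta),\qquad H_i(m(\pi))=\sum_{i'\le i}\alpha_{i'}\beta_{i'}+O(\eta).
\]
The remaining constraints and (\ref{eq:holder}) give $q(\pi)=q_0+O(\eta)$, $\nu(\pi)=\nu_0+O(\eta)$, $\Delta=O(\eta)$ and
\[
w(\pi,q(\pi)-S)=\sum_{i'>i}\alpha_{i'}\beta_{i'}+O(\sqrt\eta).
\]
Lemma \ref{lem:value} gives the stated profile. Each run is compared directly with the label, so the errors do not accumulate over $i$.
\end{proof}

\subsection{Loss landscape}
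\label{sec:land}

We can now state the main result. An algorithm with two outputs may consist of two unrelated algorithms run on the same $W$. Running times count arithmetic operations on real numbers, with $\eps$ fixed.

\begin{theorem}[Chord property]\label{thm:chord}
For every $\eps>0$ there are $\delta>0$, $n_0$ and a randomized polynomial time procedure with the following property. Let $n\ge n_0$, and let $x,x'$ be the outputs of a $T$-query algorithm with $T\le\delta n$. Given $W$, the queries and the outputs, the procedure returns the following with probability at least $1-e^{-\delta n}$.
\begin{enumerate}
\item[(i)] For outputs in $\{-1,1\}^n$: configurations $x=x^0,x^1,\dots,x^N=x'$, consecutive ones differing in at most one spin, and numbers $0=\lambda_0\le\dots\le\lambda_N=1$, such that
\[
\big|H(x^a)-(1-\lambda_a)H(x)-\lambda_aH(x')\big|\le\eps\qquad(0\le a\le N).
\]
\item[(ii)] For outputs in $(-1,1)^n$: a continuous piecewise linear path $(x_\lambda)_{\lambda\in[0,1]}$ in $(-1,1)^n$ from $x$ to $x'$ such that, for all $\lambda$,
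\begin{gather*}
\big|q(x_\lambda)-(1-\lambda)q(x)-\lambda q(x')\big|\le\eps,\\
H(x_\lambda)\ge(1-\lambda)H(x)+\lambda H(x')-\eps,\qquad
\nu(x_\lambda)\le(1-\lambda)\nu(x)+\lambda\nu(x')+\eps.
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\eta$ to be a small multiple of $\eps^2$, and choose $\delta$ last. Apply Lemmas \ref{lem:feas} and \ref{lem:rewind} to both outputs, marking the objects of the second with primes. Assign $\lambda=0$ to the points of the first sequence and $\lambda=1$ to those of the second. It remains to join $\cont(0,\pi^0)$ to $\cont(0,\pi'^0)$. Write
\[
(\bar q_\lambda,\bar h_\lambda,\bar\nu_\lambda)=(1-\lambda)(q_0,h_0,\nu_0)+\lambda(q_0',h_0',\nu_0').
\]
The plans below depend only on the two labels. A union bound over pairs of labels therefore lets us apply Lemmas \ref{lem:value} and \ref{lem:cts} to them, with $S=0$ and $H_0=0$.

\smallskip\noindent\emph{Binary case.} Every plan has $q(\pi)=1$. By (\ref{eq:prog}) and (\ref{eq:holder}), the plan $\pi=(1-\lambda)\pi^0+\lambda\pi'^0$ has $\Delta=O(\eta)$ and $w(\pi,1)=\bar h_\lambda+O(\sqrt\eta)$. Run (\ref{eq:cont}) on a grid of values of $\lambda$ fine enough for Lemma \ref{lem:cts}. The outputs have energies $\bar h_\lambda+O(\sqrt\eta)$, and consecutive ones are within $\eta$. Join consecutive points of the whole sequence by flipping the differing spins one at a time. This changes $H$ by at most $3\eta$, and proves (i).

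\smallskip\noindent\emph{Box case.} For $\lambda\in\eta\mZ\cap[0,1]$, consider the linear constraints
\begin{equation}\label{eq:mid}
\begin{gathered}
|q(\pi)-\bar q_\lambda|\le C\eta,\qquad\Gamma_l(\pi)\ge\min(l/k,\bar q_\lambda)-C\eta\quad(0\le l\le k),\\
w(\pi,\bar q_\lambda)\ge\bar h_\lambda-C\sqrt\eta,\qquad\nu(\pi)\le\bar\nu_\lambda+C\eta.
\end{gathered}
\end{equation}
They are feasible for a large absolute constant $C$. Indeed, by Lemma \ref{lem:feas} and Theorem \ref{thm:K}(iii), $\cK$ contains a point $(\bar q_\lambda+O(\eta),\bar h_\lambda+O(\sqrt\eta),\bar\nu_\lambda+O(\eta))$. Take the policy given by Theorem \ref{thm:K}(ii) with $\sigma=\eta$, and round $X$ toward zero. This changes $\mE X^2$, $\Gamma$ and $w|_{[0,1]}$ by $O(\eta)$, and does not increase $\mE V(X)$. Apply Lemma \ref{lem:disc} with this policy at every site.

Solve (\ref{eq:mid}) to accuracy $\eta$ at the interior grid points. Use $\pi^0$ and $\pi'^0$ at the ends, and interpolate the plans linearly. Between grid points $\bar q_\lambda$ varies by at most $\eta$. By (\ref{eq:holder}), the interpolated plans therefore satisfy (\ref{eq:mid}) for every $\lambda\in[0,1]$, with a larger $C$. Run (\ref{eq:cont}) on a fine grid as before.

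Finally, put $x$ at the start of the whole sequence and $x'$ at its end. Recall that $\|x-\hat x\|\le\eta$ and $\nu(\hat x)\le\nu(x)$, and likewise for $x'$. All points now satisfy the inequalities of (ii) with error $O(\sqrt\eta)$, and consecutive points are within $\eta$. Perturb their parameters $\lambda$ slightly to make them strictly increasing, and join the points by segments. The inequalities persist on the segments, because $\nu$ is convex and $q$ and $H$ are $3$-Lipschitz on the box.
\end{proof}

The same lemmas identify the profiles to which these paths can lead.

\begin{theorem}\label{thm:region}
For every $\eps\in(0,1)$ there is $\delta>0$ such that, for large $n$, each of the following holds with probability at least $1-e^{-\delta n}$.
\begin{enumerate}
\item[(i)] The profile of an output in $(-1,1)^n$ of an algorithm with at most $\delta n$ queries is within $\eps$ of $\cK$.
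\item[(ii)] For a given $(q,h,\nu)\in\cK$, a polynomial time algorithm with $O(\eps^{-4})$ queries finds $x$ with $|q(x)-q|\le\eps$, $H(x)\ge h-\eps$ and $\nu(x)\le\nu+\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma \ref{lem:feas}, since $\nu(x)\ge\nu(\hat x)$ and $\cK$ is closed under increasing $\nu$. For (ii), build a plan from Theorem \ref{thm:K}(ii) as we did for (\ref{eq:mid}), and apply Lemma \ref{lem:value} to $\cont(0,\pi)$.
\end{proof}

\begin{corollary}[SK model]\label{cor:sk}
For every $\eps>0$ there is $\delta>0$ with the following property. Let $x\in\{-1,1\}^n$ be computed with at most $\delta n$ queries. With probability tending to one, there is a sequence of single spin flips from $x$ to a configuration of energy at least $\xi_*-\eps$, along which $H$ never falls more than $\eps$ below an earlier value. It is computable in polynomial time from $W$, the queries and $x$.
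\end{corollary}
\begin{proof}
Run the algorithm of (MP), and let $x'$ be the better of its output and $x$. This adds a bounded number of queries. Apply Theorem \ref{thm:chord}(i) with $\eps/2$.
\end{proof}

Put $\ell_t^*=\inf_\cK\ell_t$. This is finite, because $(0,0,0)\in\cK$, and $h\le1$ and $\nu\ge0$ on $\cK$.

\begin{corollary}[CLuP-SK loss]\label{cor:clup}
\begin{enumerate}
\item[(i)] Fix $t\ge0$ and $\kappa,R,\eps>0$. There is $\delta>0$ such that the following holds for large $n$, with probability at least $1-e^{-\delta n}$, for an output $x\in(-1,1)^n$ computed with at most $\delta n$ queries. If $L_t(x)\le R$, then $L_t(x)\ge\ell_t^*-\eps$, and there is a continuous path starting at $x$ with
\[
L_t(x_\lambda)\le(1-\lambda)L_t(x)+\lambda\ell_t^*+\eps\qquad(0\le\lambda\le1).
\]
The path is computable in polynomial time from $W$, the queries and $x$.
\item[(ii)] Suppose $\kappa>0.9-\xi_*$. For every $\eps>0$ there are $\eps',t_0>0$ such that, if $t\ge t_0$ and $\|W\|_\op\le3$, every $x$ with $L_t(x)\le\ell_t^*+\eps'$ has $H(\mathrm{sign}\,x)\ge\xi_*-\eps$.
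\end{enumerate}
\end{corollary}
\begin{proof}
(i) On the convex set $\{\ell_t\le R',\ 0\le q\le1,\ \nu\ge0\}$ we have $\kappa-0.9q+h\ge e^{-R'-t}$. So a small change of $q$, a small decrease of $h$ and a small increase of $\nu$ raise $\ell_t$ by a uniformly small amount. Take $R'=\max(R,\ell_t^*+1)$. The lower bound now follows from Theorem \ref{thm:region}(i). Theorem \ref{thm:region}(ii), applied to a near minimizer of $\ell_t$, gives $x'$ with $L_t(x')\le\ell_t^*+\min(\eps/2,1)$. Apply Theorem \ref{thm:chord}(ii) to $x,x'$ with sufficient accuracy, and use the convexity of $\ell_t$.

(ii) Let $\kappa_0=\kappa-0.9+\xi_*>0$ and $\varphi(q)=-t\sqrt q-\log(1-q)$. Let $q_t$ minimize $\varphi$ on $[0,1)$. Apply the lower bound in (i) to $\sqrt{q_t}$ times the output of (MP), and let the errors tend to zero. Since $\xi_*<0.9$, this gives $\ell_t^*\le\varphi(q_t)-\log\kappa_0$.

By Jensen's inequality, $\nu(x)\ge-\log(1-q(x))$. Hence $L_t(x)\le\ell^*_t+\eps'$ implies
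\[
0\le\varphi(q(x))-\varphi(q_t)\le\eps'+\log\frac{\kappa-0.9q(x)+H(x)}{\kappa_0}.
\]
In particular, $H(x)\ge\xi_*-0.9(1-q(x))-\kappa_0\eps'$. The right side of the display is bounded above independently of $t$, and $\varphi(q_t)\le\varphi(1-1/t)\le-t+1+\log t$ for $t\ge1$. As $\varphi(q)\ge-t\sqrt q$, this forces $q(x)\to1$ uniformly as $t\to\infty$. Finally, $\|\mathrm{sign}\,x-x\|^2\le1-q(x)$.
\end{proof}

With the numerical value $\xi_*\approx0.7632$, the choice $\kappa=0.155$ of \cite{Sto25} meets the condition in (ii).

\subsection{Gapped states}

The restriction to computed points in Theorem \ref{thm:chord}(i) cannot be dropped. Gapped states exist \cite{DGZ23}, and the next proof shows that they violate the chord property.

\begin{corollary}\label{cor:gap}
For every $\omega\in(0,1)$ there is $\delta>0$ such that, for large $n$, the following event has probability at most $e^{-\delta n}$. An algorithm with at most $\delta n$ queries outputs $x\in\{-1,1\}^n$ with $x_j(Wx)_j\ge\omega$ at all but $\delta n$ sites.
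\end{corollary}
\begin{proof}
Let $x_F$ be the restriction of $x$ to a set $F$ of $\lfloor\sigma n\rfloor$ sites. Flipping these spins changes $H$ by $-2\ip{x_F}{Wx}+2\ip{x_F}{Wx_F}$. For fixed $x_F$, the second term is a centered normal of variance at most $8\sigma^2/n$. By a union bound it is $O(\sigma^{3/2}\sqrt{\log(1/\sigma)})$ for all $F$ and $x$, except with exponentially small probability. If $x$ is as in the statement and $\|W\|_\op\le3$, the first term is at most $-2\omega\sigma+O(\sqrt\delta)$.

Choose $\sigma$ small, and then $\delta$. Every configuration at Hamming distance $\lfloor\sigma n\rfloor$ from $x$ then has energy at most $H(x)-\omega\sigma$. This is incompatible with the conclusion of Theorem \ref{thm:chord}(i) for $x'=-x$ and $\eps=\omega\sigma/2$.
\end{proof}

\section{Conclusion}

We examined whether the SK and CLuP-SK landscapes can trap a descent method in ways that a radial analysis does not show. For algorithms with $o(n)$ matrix--vector products, no extensive barrier does so. Any two computed points satisfy the chord property. A stalled run of bounded loss can be continued in polynomial time, with an arbitrarily small rise in the loss, to the best value available to the class. On the cube this value is the ground state energy.

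Two questions remain open here. First, our paths contain long, nearly flat stretches, and the construction uses the list of earlier queries. We have not shown that plain gradient descent crosses such stretches, so we make no claim about the limiting energy of CLuP-SK itself. Second, we have not shown that $\ell_t^*$ is the global minimum of $L_t$ at finite $t$. For the relaxed model, that is a question about the absence of an overlap gap.

\end{document}
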